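\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\bm\theta^*}
\newcommand{\tn}{\hat{\bm\theta}_n}
\newcommand{\tb}{\hat{\bm\theta}_n^{(b)}}
\newcommand{\tp}{\hat{\bm\theta}_n'}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Short Coupling Proof for the Bootstrap Excess Loss
in Adaptive Window Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A financial risk forecast depends on how much past data is used to compute it.
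Li, Lyu and Wang choose this amount by comparing excess losses with a bootstrap
threshold. Their main theorem states that the bootstrap excess loss and the
population excess loss have the same limit law, for losses that need not be
smooth. We give a short proof of the full theorem. The bootstrap sample is drawn
by rank from a second, independent window, and a variance bound shows that the
two samples have asymptotically the same score. Completing a square then gives
all the assertions. The proof uses the classical central limit theorem once. It
needs no conditional or triangular-array central limit theorem, no metric on
distributions, no argmax theorem and no consistency step. It also shows that
the bootstrap excess loss equals, up to a vanishing error, the population excess
loss of an estimator fitted on the independent window.
\end{abstract}

\section{Introduction}

Forecasts of Value-at-Risk (VaR) and Expected Shortfall are computed from a
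window of past losses. A long window reduces sampling error, but it may reach
back to a market regime that has ended. \citet{huang2025} accept a long window
when its estimator has a small excess loss on each shorter window. To use this
rule, one must know how large an excess loss can be produced by sampling error
alone.

The bootstrap-based adaptive window selection (BAWS) method of \citet{li2026}
answers this question by resampling. Its justification is their Theorem~1: for
independent and identically distributed (i.i.d.) data, the rescaled bootstrap
and population excess losses converge to the same quadratic form of a Gaussian
vector. Their proof first shows that the empirical and bootstrap estimators are
consistent, and then linearizes each by the argmax theorem. It next verifies the
covariance and Lindeberg conditions for the resampled scores, applies the
Lindeberg--Feller theorem given the data, and carries the resulting conditional
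limit through to the excess loss.

Earlier work on M-estimation and its bootstrap, such as \citet{arcones1992} and
\citet{cheng2010}, also separates linearization from a bootstrap limit theorem.
For the first task, it is well known that completing a square can replace the
argmax theorem; see \citet[Section~VII.1]{pollard1984} and
\citet[proof of Theorem~5.23]{vdv1998}. For the second, there are two standard
routes. One is the Lindeberg--Feller argument just described
\citep[Theorem~23.4]{vdv1998}. The other, which is the closest to ours, is that
of \citet{bickel1981}. They couple two sums term by term and bound the variance
of the difference. The bound vanishes because the empirical distribution
converges in the Mallows metric, a fact deduced from a characterization of
convergence in that metric. General tools for passing to the limit in
conditional laws are given by \citet{bucher2019}, who relate bootstrap
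consistency to the asymptotic independence of replicates, and by
\citet{kojevnikov2026}.

We shorten the proof by removing the dependence of the bootstrap score on the
data at the outset. A single explicit formula generates the sample, the
bootstrap sample and an independent second window. Under this construction the
bootstrap score is close in mean square to the score of the second window. For
an indicator function this follows from the variance of a binomial variable,
and the general case follows by linearity and density. We substitute the second
score into the bootstrap objective before minimizing it. Every subsequent
estimate is unconditional, and the conditional limit is read off from
independence in the last step.

The theorem is due to \citet{li2026}, and the individual devices are classical.
We borrow the completed square and the variance bound from the sources above.
Drawing a bootstrap sample through the uniform empirical quantile function is
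familiar from work on univariate empirical processes; see \citet{shorack1982}
and \citet{csorgo1989}. The subtraction of two expansions that yields the
excess loss is taken from \citet{li2026}. Our contribution is the resulting
short argument, in which one coupling serves every square-integrable score in
every dimension and no bootstrap limit theorem is invoked.

Section~\ref{sec:method} fixes the notation and describes the coupling.
Section~\ref{sec:theory} states the theorem and illustrates the coupling for
VaR, and Section~\ref{sec:con} contains closing comments. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Problem setup}\label{sec:setup}

Label the observations in the window as $\bm X_1,\dots,\bm X_n$. They are
i.i.d.\ with a fixed distribution $P$ on $\R^p$, and $n\to\infty$. The bootstrap
sample $\bm X_1^{(b)},\dots,\bm X_n^{(b)}$ consists of $n$ draws with
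replacement from the window. For $\Theta\subseteq\R^d$ and a loss
$\ell:\R^p\times\Theta\to\R$, put
\[
F(\bm\theta)=\E[\ell(\bm X_1,\bm\theta)],\quad
f_n(\bm\theta)=\frac1n\sum_{l=1}^n\ell(\bm X_l,\bm\theta),\quad
f_n^{(b)}(\bm\theta)=\frac1n\sum_{l=1}^n\ell(\bm X_l^{(b)},\bm\theta).
\]
Let $\ts$, $\tn$ and $\tb$ minimize these three functions over $\Theta$. As
usual, the estimators and the suprema below are taken to be measurable functions
of the samples. The rescaled population and bootstrap excess losses are
\[
D_n=n\bigl(F(\tn)-F(\ts)\bigr),\qquad
D_n^{(b)}=n\bigl(f_n(\tb)-f_n(\tn)\bigr).
\]
The BAWS threshold is an empirical quantile of replicates of $D_n^{(b)}/n$.

We write $\P^*$, $\E^*$ and $\mathcal L^*$ for probability, expectation and law
given $\bm X_1,\dots,\bm X_n$. As in \citet{li2026},
$\mathcal L^*(R_n)\Rightarrow_p\mathcal L(R)$ means that
$\E^*[\varphi(R_n)]\xrightarrow{p}\E[\varphi(R)]$ for all bounded Lipschitz
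$\varphi$. The symbols $o_p(1)$ and $O_p(1)$ will refer to the joint law of all
the variables. For bootstrap quantities, \citet{li2026} read them under $\P^*$,
in probability. The two readings are equivalent, because $\P(A)=\E[\P^*(A)]$
gives, for every event $A$ and every $\varepsilon>0$,
\[
\varepsilon\,\P\bigl(\P^*(A)>\varepsilon\bigr)\le\P(A)
\le\varepsilon+\P\bigl(\P^*(A)>\varepsilon\bigr).
\]

\subsection{Coupling specification}\label{sec:coupling}

Every Borel probability measure $P$ on $\R^p$ is the image of the uniform
distribution under some Borel map $T:(0,1)\to\R^p$
\citep[Lemma~3.22]{kallenberg2002}. For $p=1$, the quantile function is such a
map. Let $U_1,\dots,U_n,V_1,\dots,V_n$ be independent and uniform on $(0,1)$.
Let $U_l^{(b)}$ be the $\lceil nV_l\rceil$-th smallest of $U_1,\dots,U_n$, and
set
\begin{equation}\label{eq:coupling}
\bm X_l=T(U_l),\qquad \bm X_l^{(b)}=T(U_l^{(b)}),\qquad \bm X_l'=T(V_l).
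\end{equation}
Given $U_1,\dots,U_n$, the ranks $\lceil nV_l\rceil$ are independent and uniform
on $\{1,\dots,n\}$. Hence $(\bm X_l)$ and $(\bm X_l^{(b)})$ have exactly the
joint law described in Section~\ref{sec:setup}. The second window $(\bm X_l')$
is an independent copy of $(\bm X_l)$.

For a measurable $\bm\psi:\R^p\to\R^d$, let
$\bar{\bm\psi}_n=n^{-1}\sum_{l=1}^n\bm\psi(\bm X_l)$, and define the scores
\begin{equation}\label{eq:scores}
\bm Z_n=\sqrt n\,\bar{\bm\psi}_n,\quad
\bm Z_n^{(b)}=\frac1{\sqrt n}\sum_{l=1}^n
 \bigl(\bm\psi(\bm X_l^{(b)})-\bar{\bm\psi}_n\bigr),\quad
\bm Z_n'=\frac1{\sqrt n}\sum_{l=1}^n\bm\psi(\bm X_l').
\end{equation}

\begin{lemma}\label{lem:coupling}
If $\E[\bm\psi(\bm X_1)]=\bm0$ and $\E\|\bm\psi(\bm X_1)\|^2<\infty$, then under
\eqref{eq:coupling},
\[
\E\|\bm Z_n^{(b)}-\bm Z_n'\|^2\to0.
\]
\end{lemma}

\section{Theoretical guarantee for the excess loss}\label{sec:theory}

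\subsection{The limit theorem}

The conditions of \citet{li2026}, with their numbering, are as follows.
\begin{itemize}
\item {\it (C1) Identification.} $\Theta$ is compact, $\ts$ is the only minimizer
of $F$, and $\ts\in\operatorname{int}(\Theta)$.
\item {\it (C2) Uniform consistency.} Both $\sup_\Theta|f_n-F|$ and
$\sup_\Theta|f_n^{(b)}-f_n|$ are $o_p(1)$.
\item {\it (C3) Population smoothness.} $F$ is of class $C^2$ near $\ts$,
$\nabla F(\ts)=\bm0$, and $\Sigma=\nabla^2F(\ts)$ is positive definite. We write
$Q(\bm h)=\frac12\bm h^\top\Sigma\bm h$.
\item {\it (C4) Boundedness.} Both $\bm h_n=\sqrt n(\tn-\ts)$ and
$\bm r_n=\sqrt n(\tb-\tn)$ are $O_p(1)$.
\item {\it (C5) Quadratic stochastic expansion.} For some measurable $\bm\psi$
such that $\bm\psi(\bm X_1)$ has mean zero and finite covariance matrix
$\Omega$, the scores \eqref{eq:scores} satisfy, for each $M>0$,
\begin{align*}
\sup_{\|\bm h\|\le M}\Bigl|n\bigl(f_n(\ts+\bm h/\sqrt n)-f_n(\ts)\bigr)
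 -\bm h^\top\bm Z_n-Q(\bm h)\Bigr|&=o_p(1),\\
\sup_{\|\bm h\|\le M}\Bigl|n\bigl(f_n^{(b)}(\tn+\bm h/\sqrt n)
 -f_n^{(b)}(\tn)\bigr)-\bm h^\top\bm Z_n^{(b)}-Q(\bm h)\Bigr|&=o_p(1).
\end{align*}
\end{itemize}

\begin{theorem}[{\citealp[Theorem~1]{li2026}}]\label{thm:limit}
Assume (C1)--(C5), and let $\bm Z\sim N(\bm0,\Sigma^{-1}\Omega\Sigma^{-1})$.
Then
\[
\sqrt n(\tn-\ts)\xrightarrow{d}\bm Z,\qquad
D_n\xrightarrow{d}Q(\bm Z),\qquad
\mathcal L^*\bigl(D_n^{(b)}\bigr)\Rightarrow_p\mathcal L\bigl(Q(\bm Z)\bigr).
\]
\end{theorem}

\begin{remark}
From (C1) and (C2), our proof uses only that
$\ts\in\operatorname{int}(\Theta)$. The matrix $\Omega$ may be singular, and the
score needs no continuity and no moment beyond the second.
\end{remark}

The proof also explains why the two excess losses share a limit. One bootstrap
replicate reproduces the error that the estimator would make on a new window.

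\begin{corollary}\label{cor:window}
Assume the conditions of Theorem~\ref{thm:limit} and the construction
\eqref{eq:coupling}. Let $\tp$ be obtained from $(\bm X_l')$ by the rule that
gives $\tn$ from $(\bm X_l)$. Then
\begin{align*}
\sqrt n(\tb-\tn)&=\sqrt n(\tp-\ts)+o_p(1),\\
n\bigl(f_n(\tb)-f_n(\tn)\bigr)&=n\bigl(F(\tp)-F(\ts)\bigr)+o_p(1).
\end{align*}
\end{corollary}

\subsection{An illustration: the VaR score}

For VaR, the error in Lemma~\ref{lem:coupling} has an explicit bound.

\begin{example}[Check loss]
Let $p=1$, let $v^*$ be the VaR of $X_1$ at level $\alpha\in(0,1)$, and suppose
that $P$ has no atom at $v^*$. The score of the check loss is
$\psi(x)=\one\{x<v^*\}-\alpha$. If $T$ is the quantile function, then
$\psi(T(u))=\one\{u\le\alpha\}-\alpha$ for almost every $u$. Equations
\eqref{eq:indicator} and \eqref{eq:variance} below therefore give
\[
\E|Z_n^{(b)}-Z_n'|^2\le\sqrt{\alpha(1-\alpha)/n}
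\]
for every window size $n$ and every such $P$.
\end{example}

\section{Conclusion}\label{sec:con}

The limit theorem behind the BAWS threshold follows from one coupling and one
completed square. The coupling replaces the bootstrap score by the score of an
independent window, so the ordinary central limit theorem covers both excess
losses. The construction relies on the i.i.d.\ assumption of
Theorem~\ref{thm:limit}. We do not treat the separate result of \citet{li2026}
on the moving block bootstrap.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:coupling}}

\begin{proof}
Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$. For
$u\in[0,1]$, we have $U_1^{(b)}\le u$ exactly when
$\lceil nV_1\rceil\le nG_n(u)$. Since $nG_n(u)$ is an integer,
\begin{equation}\label{eq:switch}
U_1^{(b)}\le u\iff V_1\le G_n(u).
\end{equation}
In particular $\P(U_1^{(b)}\le u)=\E[G_n(u)]=u$, so $U_1^{(b)}$ is uniform. Thus
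\[
\delta_n(g)=\bigl(\E|g(U_1^{(b)})-g(V_1)|^2\bigr)^{1/2}
\]
is a seminorm on $L^2(0,1)$, and $\delta_n(g)\le2\|g\|_2$. For the indicator
$g_u(x)=\one\{x\le u\}$, \eqref{eq:switch} and the independence of $V_1$ and
$G_n$ give
\begin{equation}\label{eq:indicator}
\delta_n(g_u)^2=\E|G_n(u)-u|\le\sqrt{u(1-u)/n}\to0,
\end{equation}
because $nG_n(u)$ is binomial with parameters $n$ and $u$. Hence
$\delta_n(s)\to0$ for every step function $s$, and
$\limsup_n\delta_n(g)\le2\|g-s\|_2$. Step functions are dense, so
$\delta_n(g)\to0$ for every $g\in L^2(0,1)$.

Put $\bm\Delta_l=\bm\psi(\bm X_l^{(b)})-\bm\psi(\bm X_l')$. Taking for $g$ the
coordinates of $\bm\psi\circ T$ shows that $\E\|\bm\Delta_1\|^2\to0$. Given
$U_1,\dots,U_n$, the $\bm\Delta_l$ are i.i.d.\ with mean $\bar{\bm\psi}_n$. As
$\bm Z_n^{(b)}-\bm Z_n'=n^{-1/2}\sum_{l=1}^n(\bm\Delta_l-\bar{\bm\psi}_n)$, it
follows that
\begin{equation}\label{eq:variance}
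\E\|\bm Z_n^{(b)}-\bm Z_n'\|^2=\E\|\bm\Delta_1-\bar{\bm\psi}_n\|^2
\le\E\|\bm\Delta_1\|^2\to0,
\end{equation}
as required.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:window}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The hypotheses and conclusions depend only on the joint law of the sample and
the bootstrap sample for each $n$, so we may use the construction
\eqref{eq:coupling}. Put $\bm W_n=-\Sigma^{-1}\bm Z_n$ and
$\bm W_n'=-\Sigma^{-1}\bm Z_n'$. These vectors have the same law, which
converges to that of $\bm Z$ by the central limit theorem. In particular, both
are $O_p(1)$.

By Lemma~\ref{lem:coupling}, we may replace $\bm Z_n^{(b)}$ by $\bm Z_n'$ in
(C5). Completing the square gives, for any random sequence $\bm h=O_p(1)$,
\begin{align}
n\bigl(f_n(\ts+\bm h/\sqrt n)-f_n(\ts)\bigr)
 &=Q(\bm h-\bm W_n)-Q(\bm W_n)+o_p(1),\label{eq:square}\\
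n\bigl(f_n^{(b)}(\tn+\bm h/\sqrt n)-f_n^{(b)}(\tn)\bigr)
 &=Q(\bm h-\bm W_n')-Q(\bm W_n')+o_p(1).\label{eq:square_b}
\end{align}
A random $\bm h$ is allowed because (C5) is uniform on balls. The arguments lie
in $\Theta$ with probability tending to one, by (C4) and
$\ts\in\operatorname{int}(\Theta)$.

The left sides are minimized by $\bm h_n$ and $\bm r_n$, respectively, and both
are $O_p(1)$ by (C4). Comparing $\bm h_n$ with $\bm W_n$ in \eqref{eq:square},
and $\bm r_n$ with $\bm W_n'$ in \eqref{eq:square_b}, we get
$Q(\bm h_n-\bm W_n)\le o_p(1)$ and $Q(\bm r_n-\bm W_n')\le o_p(1)$. Since
$\Sigma$ is positive definite,
\begin{equation}\label{eq:linear}
\bm h_n=\bm W_n+o_p(1),\qquad \bm r_n=\bm W_n'+o_p(1).
\end{equation}
By Taylor's formula and (C3),
\begin{equation}\label{eq:D}
D_n=Q(\bm h_n)+o_p(1)=Q(\bm W_n)+o_p(1).
\end{equation}
The first two assertions follow from \eqref{eq:linear}, \eqref{eq:D} and
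$\bm W_n\xrightarrow{d}\bm Z$.

Next, subtract \eqref{eq:square} at $\bm h_n$ from \eqref{eq:square} at
$\bm h_n+\bm r_n$, and use \eqref{eq:linear}:
\begin{equation}\label{eq:Db}
D_n^{(b)}=Q(\bm h_n+\bm r_n-\bm W_n)-Q(\bm h_n-\bm W_n)+o_p(1)
=Q(\bm W_n')+o_p(1).
\end{equation}
Let $\varphi$ be bounded and Lipschitz. Since $\bm W_n'$ is independent of the
sample, $\E^*[\varphi(Q(\bm W_n'))]$ is the constant
$c_n=\E[\varphi(Q(\bm W_n'))]$, and $c_n\to\E[\varphi(Q(\bm Z))]$. By
\eqref{eq:Db} and bounded convergence,
\[
\E\bigl|\E^*[\varphi(D_n^{(b)})]-c_n\bigr|
\le\E\bigl|\varphi(D_n^{(b)})-\varphi(Q(\bm W_n'))\bigr|\to0.
\]
This is the third assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
The pair $(\tp,\bm W_n')$ has the same law as $(\tn,\bm W_n)$. Hence
\eqref{eq:linear} and \eqref{eq:D} give $\sqrt n(\tp-\ts)=\bm W_n'+o_p(1)$ and
$n(F(\tp)-F(\ts))=Q(\bm W_n')+o_p(1)$. These are the expressions found for
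$\bm r_n$ in \eqref{eq:linear} and for $D_n^{(b)}$ in \eqref{eq:Db}.
\end{proof}

\end{document}
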